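# The Exact Barrier Update Threshold for Full Nesterov–Todd Step Recentring in Symmetric Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far the barrier parameter of a symmetric optimization problem can be moved if the central path is to be recovered by full Nesterov–Todd steps alone. Fix a symmetric cone of rank $r\ge2$. Full steps that start at the $\mu$-centre and aim at the $(1-\theta)\mu$-centre stay strictly feasible and converge for all problem data if and only if $\theta<2/(1+\sqrt r)$. Near this threshold the first step can make the proximity measure arbitrarily large, but the second always reduces it to at most $3/\sqrt{14}$. The result extends to an explicit small neighbourhood of the centre, and so gives the exact range of updates for a feasible method with repeated centring steps. For skew-symmetric complementarity problems, the same threshold is valid if and only if the cone is a nonnegative orthant.

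## 1 Introduction

In symmetric optimization (SO), a linear objective is minimized over an affine section of a symmetric cone. Linear optimization (LO), second-order cone optimization and semidefinite optimization (SDO) are the main examples. Primal-dual interior-point methods (IPMs) for this class go back to Nesterov and Todd [1,2]. Faybusovich [3] and Schmieta and Alizadeh [4] formulated them in terms of Euclidean Jordan algebras (EJAs).

The simplest of these methods take full Nesterov–Todd (NT) steps, with no line search. They were analysed for LO by Roos et al. [5], for SDO by de Klerk [6], and for SO by Gu et al. [7]. Wang et al. [8] extended Theorem II.52 of [5] to SO. They showed that a full NT-step from a point with proximity $\delta<1$ is strictly feasible and gives

$$\delta^+\le\frac{\delta^2}{\sqrt{2(1-\delta^4)}}.\tag{1}$$

Hence $\delta^+\le\delta^2$ for $\delta\le2^{-1/4}$. Their algorithm takes one step after each update $\mu^+=(1-\theta)\mu$, where $\theta=1/\sqrt{2r}$ and $r$ is the rank of the EJA.

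This widening of the convergence region raises the question of where it ends. *What is the largest barrier update after which full NT-steps are certain to recover the central path?* Estimate (1) cannot decide this. The $\mu$-centre has proximity $\theta\sqrt r/(2\sqrt{1-\theta})$ with respect to $\mu^+$, and (1) guarantees a decrease only for $\delta^2<(\sqrt{17}-1)/4$. For large $r$, iterating (1) therefore covers updates up to about $1.77/\sqrt r$.

In this paper, we prove that the exact threshold, for every symmetric cone of rank $r\ge2$, is

$$\theta^*=\frac{2}{1+\sqrt r}.$$

More generally, full NT-steps lead from the $\mu$-centre to the $\mu^+$-centre through strictly feasible points, for all problem data, if and only if

$$\frac{\sqrt r-1}{\sqrt r+1}<\frac{\mu^+}{\mu}<\frac{\sqrt r+1}{\sqrt r-1}.\tag{2}$$

Necessity is elementary. Sufficiency is harder because the first iterate may be arbitrarily close to the boundary of the cone, so that no estimate in terms of its proximity is useful. We use instead the fact that two consecutive directions belong to the same pair of orthogonal subspaces. This shows that the second step always lands in the neighbourhood $\delta\le2^{-1/4}$ of [8].

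We also obtain a finite algorithm for every $\theta<\theta^*$, and show that three natural strengthenings of the result are false:

- Off the central path, $\delta<1$ does not guarantee that the second step is feasible.
- With only one step per update, $\theta=15/(8\sqrt r)$ can fail when $r$ is large.
- For skew-symmetric complementarity problems, (2) is sufficient only when the cone is a nonnegative orthant.

The last statement shows that here the passage from LO to SO is not automatic. Our results concern the admissible size of the update. They do not lower the known bounds on the total number of Newton systems.

Related questions have been studied for other Newton iterations. Hildebrand [9] found the exact worst case of one Newton step on self-concordant functions. For univariate self-concordant functions, Rubbens et al. [10] showed by performance estimation that two steps have a larger convergence region than the sharp one-step bound predicts. Ma et al. [11] use two successive steps to permit a larger update in linear complementarity problems. To our knowledge, the threshold (2) is new even for LO.

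Section 2 collects the inequalities that we need. Section 3 describes the method, proves the threshold and gives the three negative results. Section 4 concludes.

## 2 Preliminaries

The basic facts on EJAs recalled here can be found in [12]. Let $(\mathcal V,\circ)$ be an EJA of rank $r\ge2$, with identity $e$ and cone of squares $\mathcal K$. We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and its norm $\|\cdot\|_F$, and write $x\preceq s$ if $s-x\in\mathcal K$.

The operators $L(x)s:=x\circ s$ and $P(x):=2L(x)^2-L(x^2)$ are self-adjoint. For $a,x\in\operatorname{int}\mathcal K$, we have

$$P(a)\mathcal K=\mathcal K,\qquad (P(a)x)^{-1}=P(a)^{-1}x^{-1},\qquad P(P(a)x)=P(a)P(x)P(a).\tag{3}$$

The derivative of $x\mapsto x^{-1}$ is $-P(x)^{-1}$.

Every $x$ has a spectral decomposition $x=\sum_i\lambda_ic_i$ in some Jordan frame $\{c_1,\dots,c_r\}$. The frame determines the orthogonal Peirce decomposition $\mathcal V=\bigoplus_{i\le j}\mathcal V_{ij}$, with $\mathcal V_{ii}=\mathbb Rc_i$. On $\mathcal V_{ij}$, the operators $L(x)$ and $P(x)$ act as multiplication by $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$, respectively.

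Once a frame is fixed, we write $a_i:=\langle a,c_i\rangle$ for $a\in\mathcal V$. We call $\sum_ia_ic_i$ the *diagonal part* of $a$, and the remainder its *off-diagonal part*.

The trace norm is

$$\|x\|_1:=\sum_{i=1}^r|\lambda_i(x)|=\max\{\langle x,a\rangle:-e\preceq a\preceq e\}.$$

The second expression shows that it satisfies the triangle inequality. Note that $\|x^2\|_1=\|x\|_F^2$.

Part (i) of the first lemma is equivalent to Lemma 2.3 in [8]; see also [13]. Part (ii) is standard.

**Lemma 2.1**

(i) *For $x,s\in\mathcal V$, one has $\|x\circ s\|_1\le\|x\|_F\|s\|_F$.*

(ii) *For $z\in\bigoplus_{j\ge2}\mathcal V_{1j}$, one has $\|z\|_1=\sqrt2\,\|z\|_F$.*

*Proof* The identity $4x\circ s=(x+s)^2-(x-s)^2$ gives $\|x\circ s\|_1\le\frac12(\|x\|_F^2+\|s\|_F^2)$. Replacing $(x,s)$ by $(\kappa x,s/\kappa)$ and optimizing over $\kappa>0$ proves (i).

In (ii), we have $c_1\circ z=z/2$. The Peirce multiplication rules give $c_1\circ z^2=\kappa c_1$, where $\kappa=\langle c_1,z^2\rangle=\frac12\|z\|_F^2$. The Jordan identity $z\circ(z^2\circ c_1)=z^2\circ(z\circ c_1)$ becomes $z^3=\kappa z$. Hence every nonzero eigenvalue of $z$ has square $\kappa$. If $z\ne0$, there are exactly two of them, because $\|z\|_F^2=2\kappa$. □

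The next inequality is the one used in the proof of Theorem 3.2 in [8]. Since Corollary 3.1 of that paper displays it in the opposite direction, we include a proof. It uses the well-known technique of doubly stochastic maps (see [14]).

**Lemma 2.2** *If $x$, $s$ and $x\circ s$ lie in $\operatorname{int}\mathcal K$, then $\langle x^{-1},s^{-1}\rangle\le\operatorname{tr}\big((x\circ s)^{-1}\big)$.*

*Proof* Write $x=\sum_ix_ic_i$. Comparing the action on each Peirce space gives

$$T:=P(x^{1/2})L(x)^{-1}=2\int_0^\infty P\Big(\sum_i\sqrt{x_i}\exp(-\xi x_i)\,c_i\Big)\,d\xi.$$

Thus $T$ is self-adjoint, $Te=e$ and $T\mathcal K\subseteq\mathcal K$.

Let $\{c_i'\}$ and $\{c_j''\}$ be Jordan frames of $x\circ s$ and of $T(x\circ s)=P(x^{1/2})s$. The matrix $(\langle c_j'',Tc_i'\rangle)$ is doubly stochastic and maps the eigenvalues of the first element to those of the second. By (3) and the convexity of $1/\lambda$,

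$$\langle x^{-1},s^{-1}\rangle=\operatorname{tr}\big((P(x^{1/2})s)^{-1}\big)\le\operatorname{tr}\big((x\circ s)^{-1}\big).\qquad\square$$

We also need two elementary lemmas on real numbers.

**Lemma 2.3** *Let $u,h\in\mathbb R^r$, with $t:=\|u\|_2\in(0,1]$ and $\omega:=\max_i|u_i|$. Then*

$$\sum_iu_i^2h_i^2\le\tfrac12\big(t^2\|h\|_2^2+(u^{\mathrm T}h)^2\big),\tag{4}$$

$$\min_{\kappa\in\mathbb R}\sum_iu_i^2(h_i-\kappa)^2\le2\omega^2(1-\omega^2)\|h\|_2^2.\tag{5}$$

*Proof* Let $S_+$ and $-S_-$ be the sums of the positive and of the negative numbers among the $u_ih_i$. The left side of (4) is at most

$$S_+^2+S_-^2=\tfrac12\big((S_++S_-)^2+(S_+-S_-)^2\big).$$

Since $S_++S_-\le t\|h\|_2$ and $S_+-S_-=u^{\mathrm T}h$, this proves (4).

The minimum in (5) equals

$$t^{-2}\sum_{i<j}u_i^2u_j^2(h_i-h_j)^2\le2t^{-2}\sum_iu_i^2(t^2-u_i^2)h_i^2.$$

Suppose that $|u_1|=\omega$. For $i\ge2$,

$$\omega^2(t^2-\omega^2)-u_i^2(t^2-u_i^2)=(\omega^2-u_i^2)(t^2-\omega^2-u_i^2)\ge0.$$

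Together with $t^{-2}(t^2-\omega^2)\le1-\omega^2$, this proves (5). □

**Lemma 2.4** *Let $\omega,\sigma>0$ with $\omega^2+\sigma^2=1$. Suppose that $B,N\ge0$ satisfy*

$$B^2+4\omega^2\sigma^2N^2\le\tfrac12,\qquad N^2-B^2\le\tfrac14.$$

*Then $\omega^3(2\sigma B+\omega N)\le1$.*

*Proof* Put $\lambda:=\sigma^2$. Adding the hypotheses with weights $3/2$ and $\omega^2$ gives

$$\tfrac12(1+2\lambda)B^2+(1+6\lambda)\omega^2N^2\le1.$$

By the Cauchy–Schwarz inequality,

$$(2\sigma B+\omega N)^2\le\frac{8\lambda}{1+2\lambda}+\frac1{1+6\lambda}=1+\frac{\lambda(2+36\lambda)}{(1+2\lambda)(1+6\lambda)}.$$

Moreover,

$$(3+6\lambda)(1+2\lambda)(1+6\lambda)-(2+36\lambda)=(1-3\lambda)^2+75\lambda^2+72\lambda^3>0.$$

Therefore $(2\sigma B+\omega N)^2\le1+3\lambda+6\lambda^2\le(1-\lambda)^{-3}=\omega^{-6}$. □

## 3 Recentring by Full Nesterov–Todd Steps

### 3.1 The SO Problems

We consider the primal-dual pair

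$$\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad\max\{b^{\mathrm T}y:A^{\mathrm T}y+s=c,\ s\in\mathcal K\},$$

where $A:\mathcal V\to\mathbb R^m$ is linear and surjective. Since $s$ determines $y$, we omit $y$. A feasible pair $(x,s)$ is *strictly feasible* if $x,s\in\operatorname{int}\mathcal K$, and we assume that such a pair exists. For each $\mu>0$, exactly one strictly feasible pair then satisfies $x\circ s=\mu e$ [3,4]. It is called the $\mu$-centre.

Put $\mathcal L:=\ker A$. Any subspace $\mathcal L$, together with any two points of $\operatorname{int}\mathcal K$, defines a problem for which those points form a strictly feasible pair. We specify examples in this way.

### 3.2 Outline of the Method

The NT-scaling point of a strictly feasible pair is the unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$. The NT-direction with target $\mu$ is the solution of

$$\Delta x\in\mathcal L,\qquad\Delta s\in\mathcal L^\perp,\qquad\Delta x+P(w)\Delta s=\mu s^{-1}-x.\tag{6}$$

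The full NT-step leads to $(x^+,s^+):=(x+\Delta x,s+\Delta s)$.

Let $\Pi$ be the orthogonal projection onto $\mathcal L$, and let $R:=2\Pi-I$. The first two conditions in (6) are equivalent to

$$\Delta x-\Delta s=R(\Delta x+\Delta s).\tag{7}$$

The operator $R$ is orthogonal and satisfies $R^2=I$.

As in [7,8], we put $W:=P(w)^{1/2}$ and

$$v:=\frac{W^{-1}x}{\sqrt\mu}=\frac{Ws}{\sqrt\mu},\qquad d_x:=\frac{W^{-1}\Delta x}{\sqrt\mu},\qquad d_s:=\frac{W\Delta s}{\sqrt\mu}.$$

Then $d_x+d_s=v^{-1}-v$ and $\langle d_x,d_s\rangle=0$. The proximity measure $\delta(x,s;\mu):=\frac12\|v^{-1}-v\|_F$ vanishes only at the $\mu$-centre. It satisfies

$$4\delta(x,s;\mu)^2=\|d_x\|_F^2+\|d_s\|_F^2=\frac{\langle x,s\rangle}\mu+\mu\langle x^{-1},s^{-1}\rangle-2r.\tag{8}$$

For $a\in\operatorname{int}\mathcal K$ and $\kappa>0$, consider the *rescaling*

$$(x,s,\mu,\mathcal L)\mapsto\big(\kappa P(a)x,\ \kappa P(a)^{-1}s,\ \kappa^2\mu,\ P(a)\mathcal L\big).\tag{9}$$

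By (3), it maps $w$ to $P(a)w$. It therefore commutes with full NT-steps and preserves both strict feasibility and $\delta$.

The algorithm below differs from that of [8] in allowing several centring steps after an update, as the infeasible methods in [7,15] do.

> **Input:** parameters $\theta\in(0,1)$, $\tau>0$ and $\varepsilon>0$; a strictly feasible pair $(x,s)$ with $\delta(x,s;\mu^0)\le\tau$, where $\mu^0:=\langle x,s\rangle/r>\varepsilon/r$.
>
> $\mu:=\mu^0$;
>
> **while** $r\mu>\varepsilon$ **do**
>
> > $\mu:=(1-\theta)\mu$;
> >
> > **repeat** take a full NT-step with target $\mu$ **until** $\delta(x,s;\mu)\le\tau$;
>
> **end**

### 3.3 Analysis of Two Consecutive Steps

We begin by restating the argument behind Theorem 3.2 in [8] in terms of the trace norm.

**Lemma 3.1** *Suppose that $\|d_x\circ d_s\|_1\le2\rho$ with $\rho<1$. Then the full NT-step is strictly feasible, $\langle x^+,s^+\rangle=r\mu$, and*

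$$\delta(x^+,s^+;\mu)\le\frac\rho{\sqrt{2(1-\rho^2)}}.$$

*Proof* The element $Y:=d_x\circ d_s$ has trace zero. Its positive eigenvalues therefore sum to some $\rho'\le\rho$, and its negative eigenvalues sum to $-\rho'$. For $0\le\xi\le1$,

$$(v+\xi d_x)\circ(v+\xi d_s)=(1-\xi)v^2+\xi(e+\xi Y)\in\operatorname{int}\mathcal K.$$

If either factor had a zero eigenvalue, the corresponding idempotent would be orthogonal to the product, which is impossible. By continuity, both factors stay in $\operatorname{int}\mathcal K$. Taking traces at $\xi=1$ gives the duality gap.

The function $\phi(\lambda):=(1+\lambda)^{-1}-1$ is convex on $(-1,\infty)$ and vanishes at $0$. Hence it is superadditive on arguments of equal sign. By (8) and Lemma 2.2,

$$4\delta(x^+,s^+;\mu)^2\le\sum_i\phi(\lambda_i(Y))\le\phi(\rho')+\phi(-\rho')\le\frac{2\rho^2}{1-\rho^2}.\qquad\square$$

Lemma 2.1(i) and (8) give $\|d_x\circ d_s\|_1\le2\delta^2$, so Lemma 3.1 contains (1). We shall bound the trace norm in a situation where $\delta$ is unbounded.

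Let $(x^{(0)},s^{(0)})$ be the $\mu$-centre. Let $(x^{(k)},s^{(k)})$ be the result of $k$ full NT-steps with a fixed target $\mu^+\ne\mu$. Put

$$\gamma:=\frac{\mu^+-\mu}{\mu^++\mu},\qquad t:=|\gamma|\sqrt r,\qquad\nu:=1-\gamma^2.\tag{10}$$

Condition (2) is equivalent to $t<1$. After a rescaling, we may assume that

$$x^{(0)}=s^{(0)}=(1-\gamma)e,\qquad\mu=(1-\gamma)^2,\qquad\mu^+=\nu.\tag{11}$$

The first direction then satisfies $\Delta x+\Delta s=2\gamma e$. By (7),

$$x^{(1)}=e+u,\qquad s^{(1)}=e-u,\qquad\text{where }u:=\gamma Re,\quad\|u\|_F=t.\tag{12}$$

For the rest of this subsection, assume that $t<1$. Then the first step is strictly feasible, and $\nu>1-1/r\ge1/2$. Choose a Jordan frame in which $u=\sum_iu_ic_i$ and $|u_1|=\max_i|u_i|$. Define

$$\omega:=|u_1|,\qquad\sigma:=\sqrt{1-\omega^2},\qquad p_i:=\sqrt{1-u_i^2},\qquad f_i:=\tfrac12(u_i^2-\gamma^2).$$

We have $\sum_if_i=0$ and $\sum_ip_i^2=r\nu$. Since $p_i^{-2}=1+u_i^2+u_i^4/p_i^2$, formula (8) gives

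$$4\delta(x^{(1)},s^{(1)};\nu)^2=\nu\sum_i\frac{u_i^4}{p_i^2}-r\gamma^4\le\frac{\omega^2}{\sigma^2}.\tag{13}$$

In the remainder of this subsection, $\Delta x$, $\Delta s$, $d_x$, $d_s$, $w$ and $W$ refer to the *second* step. The scaling point is diagonal, with $w_i^{\pm1}=(1\pm u_i)/p_i$. Define $\alpha,\beta,G,Q\in\mathcal V$ by

$$\Delta x=\alpha+\beta,\qquad\Delta s=\alpha-\beta,\qquad W^{-1}\Delta x=G+Q,\qquad W\Delta s=G-Q.$$

Then

$$\beta=R\alpha,\qquad\|G\|_F=\|Q\|_F,\qquad\nu\,d_x\circ d_s=G^2-Q^2.$$

By (6), $G$ is diagonal, with $G_i=(\nu-p_i^2)/(2p_i)=f_i/p_i$. Since $Wc_i=w_ic_i$, comparing diagonal parts gives

$$\alpha_i-u_i\beta_i=f_i,\qquad p_iQ_i=\beta_i-u_i\alpha_i,\qquad G_i^2-Q_i^2=\alpha_i^2-\beta_i^2.\tag{14}$$

Let $z$ be the off-diagonal part of $Q$, and put $B:=(\sum_i\beta_i^2)^{1/2}$. Summing the last identity in (14) yields

$$\|z\|_F^2=\sum_i\alpha_i^2-B^2.\tag{15}$$

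The following lemma records what the first step implies about the second.

**Lemma 3.2** *If $t<1$, then*

(i) $|\beta_1|\le\sigma B$;

(ii) $B^2+2\|z\|_F^2\le\nu/2$;

(iii) $\|z\|_F^2\le2\omega^2\sigma^2\big(B^2+\tfrac14\big)$.

*Proof* Summing the first identity in (14) gives $\operatorname{tr}\alpha=\langle u,\beta\rangle$. Since $R$ is orthogonal, we also have $\langle u,\beta\rangle=\gamma\langle Re,R\alpha\rangle=\gamma\operatorname{tr}\alpha$. As $\gamma\ne1$, it follows that

$$\sum_i\alpha_i=\sum_iu_i\beta_i=0.\tag{16}$$

Hence $\beta_1=\langle\beta,c_1-u_1u/t^2\rangle$. The second argument is diagonal and has squared norm $1-\omega^2/t^2\le\sigma^2$. This proves (i).

Put $h_i:=\beta_i+u_i/2$. By (14) and (16),

$$u_ih_i=\alpha_i+\frac{\gamma^2}2,\qquad\sum_iu_ih_i=\frac{t^2}2,\qquad\sum_ih_i^2=B^2+\frac{t^2}4.$$

Inequality (4) therefore reads

$$\sum_i\alpha_i^2+\frac{\gamma^2t^2}4\le\frac{t^2B^2}2+\frac{t^4}4.$$

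Since $t^2(t^2-\gamma^2)\le\nu$, we obtain $\sum_i\alpha_i^2\le B^2/2+\nu/4$. With (15), this proves (ii).

For (iii), we use $R^2=I$, which gives $Ru=\gamma e$. Let $\kappa\in\mathbb R$ and $a:=\frac12\gamma^2e-\kappa u$. Both $a$ and $Ra=\frac12\gamma u-\kappa\gamma e$ are diagonal. They have equal norms, and $\langle\alpha,a\rangle=\langle\beta,Ra\rangle$. Thus (15) can be written as

$$\|z\|_F^2=\sum_i(\alpha_i+a_i)^2-\sum_i\big(\beta_i+(Ra)_i\big)^2\le\sum_iu_i^2(h_i-\kappa)^2.$$

Minimizing over $\kappa$ and applying (5) proves (iii). □

When the first iterate approaches the boundary, $Q_1$ grows like $1/\sigma$. The factor $\sigma^2$ in (iii) compensates for this growth, which leads to the key estimate.

**Lemma 3.3** *If $t<1$, then the second step satisfies $\|d_x\circ d_s\|_1\le3/2$.*

*Proof* If $\omega^2\le3/4$, then (13) gives $\|d_x\circ d_s\|_1\le2\delta(x^{(1)},s^{(1)};\nu)^2\le3/2$.

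Assume now that $\omega^2>3/4$, so that $\sigma<1/2$. Since $2f_1=\nu-\sigma^2$ and $1/2<\nu\le1$, we have

$$\sigma^2\le2f_1\le\nu\omega^2.\tag{17}$$

Define $N$ by $\|z\|_F=\sqrt2\,\omega\sigma N$. By Lemma 3.2, the numbers $B$ and $N$ satisfy the hypotheses of Lemma 2.4. In particular, $B\le1/\sqrt2$ and $N<1$.

Put $G':=G-G_1c_1$, $Q':=Q-Q_1c_1$ and $D:=G_1^2-Q_1^2$. Let $z'$ be the component of $z$ in $\bigoplus_{j\ge2}\mathcal V_{1j}$. Since $c_1\circ G'=0$ and $c_1\circ Q'=z'/2$,

$$G^2-Q^2=Dc_1+(G')^2-(Q')^2-Q_1z'.$$

We also have $\|Q'\|_F^2=\|G'\|_F^2+D$. The triangle inequality and Lemma 2.1(ii) give

$$\frac\nu2\|d_x\circ d_s\|_1\le\|G'\|_F^2+\max\{D,0\}+\omega N\sigma|Q_1|.\tag{18}$$

Let $\zeta:=\operatorname{sign}(u_1)\beta_1$. By Lemma 3.2(i) and (17), we have $\sigma^2|\zeta|\le2f_1\sigma B\le\omega f_1$. Hence (14) gives

$$\sigma|Q_1|=\omega f_1-\sigma^2\zeta,\qquad D=(f_1+\omega\zeta)^2-\zeta^2\le f_1^2+2\omega f_1\zeta.$$

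It follows that

$$\max\{D,0\}+\omega N\sigma|Q_1|\le f_1^2+\omega f_1\big(2|\zeta|+\omega N\big).$$

This is immediate for $\zeta\ge0$. For $\zeta<0$, it follows from $\max\{D,0\}\le f_1^2$ and $N\sigma^2\le2f_1$. By (17), Lemma 3.2(i) and Lemma 2.4,

$$\omega f_1\big(2|\zeta|+\omega N\big)\le\frac\nu2\,\omega^3(2\sigma B+\omega N)\le\frac\nu2.$$

It remains to bound $f_1^2+\|G'\|_F^2$. For $i\ge2$, we have $u_i^2\le\sigma^2$ and thus $p_i^2\ge\omega^2$. Using $\sum_iu_i^4\le\omega^2t^2$ and (17), we obtain

$$f_1^2+\|G'\|_F^2\le\frac{\sum_if_i^2}{\omega^2}=\frac{\sum_iu_i^4-\gamma^2t^2}{4\omega^2}\le\frac{2t^2f_1}{4\omega^2}\le\frac\nu4.$$

The right side of (18) is therefore at most $3\nu/4$. □

### 3.4 The Threshold and the Iteration Bound

We can now prove the main result.

**Theorem 3.1** *Let $\mathcal K$ be a symmetric cone of rank $r\ge2$, and let $\mu\ne\mu^+$ be positive numbers.*

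(i) *Suppose that (2) holds. For every SO problem over $\mathcal K$, the full NT-steps with target $\mu^+$, started at the $\mu$-centre, are all strictly feasible and converge to the $\mu^+$-centre. Moreover,*

$$\delta(x^{(k)},s^{(k)};\mu^+)\le\Big(\frac3{\sqrt{14}}\Big)^{2^{k-2}},\qquad k\ge2.$$

(ii) *Suppose that (2) fails. Then there is an SO problem over $\mathcal K$, with one equality constraint, for which the first of these steps is not strictly feasible.*

*Proof* (i) The first step is strictly feasible by (12). By Lemma 3.3, Lemma 3.1 applies to the second step with $\rho=3/4$. That step is therefore strictly feasible, and the resulting proximity is at most $3/\sqrt{14}<2^{-1/4}$. Strict feasibility and the bound for $k>2$ follow from (1).

The iterates are bounded, because their duality gap is $r\mu^+$ for $k\ge1$ and $\langle x^{(k)}-x^{(0)},s^{(k)}-s^{(0)}\rangle=0$. By (8), their inverses are then bounded as well. Every limit point is thus strictly feasible with proximity zero, and so equals the $\mu^+$-centre.

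(ii) We may use the normalization (11), now with $t\ge1$. The elements $\gamma e$ and $tc_1$ have the same norm, and they are distinct because $r\ge2$. Let $\mathcal L:=(\gamma e-tc_1)^\perp$. Then $R$ interchanges them, and (12) gives $s^{(1)}=e-tc_1\notin\operatorname{int}\mathcal K$. □

Letting $t\uparrow1$ in the last example shows that $\delta(x^{(1)},s^{(1)};\mu^+)$ is unbounded under (2).

A finite algorithm reaches the centre only approximately. The next theorem gives an accuracy that suffices.

**Theorem 3.2** *Let $t$ be given by (10), with $0<t<1$, and put $\tau:=10^{-4}(1-t^2)^2$. Let $(x^{(0)},s^{(0)})$ be strictly feasible with $\delta(x^{(0)},s^{(0)};\mu)\le\tau$. Then the first two full NT-steps with target $\mu^+$ are strictly feasible, and $\delta(x^{(2)},s^{(2)};\mu^+)\le2^{-1/4}$.*

*Proof* Put $\chi:=1-t^2$. After a rescaling, we have $\mu^+=\nu$ and $x^{(0)}=s^{(0)}=(1-\gamma)v_0$, where $\|v_0^{-1}-v_0\|_F\le2\tau$. Comparing eigenvalues gives $\|v_0^{\pm1}-e\|_F\le2\tau$.

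The pair $((1-\gamma)e,(1-\gamma)e)$ is the exact $\mu$-centre of another problem with the same $\mathcal L$. We mark the quantities of that problem with a bar. By (6),

$$x^{(1)}-\bar x^{(1)}=(1-\gamma)(I-\Pi)(v_0-e)+(1+\gamma)\Pi(v_0^{-1}-e).$$

Hence $\|x^{(1)}-\bar x^{(1)}\|_F\le4\tau$. Interchanging $\Pi$ and $I-\Pi$ gives the same bound for $s^{(1)}-\bar s^{(1)}$.

Let $\bar w$ be the scaling point of $(\bar x^{(1)},\bar s^{(1)})$. Apply (9) to both problems with $a=\bar w^{-1/2}$ and $\kappa=\nu^{-1/2}$. The target becomes $1$, the barred first iterate becomes $(\bar v,\bar v)$, and its NT-direction becomes $(\bar d_x,\bar d_s)$. By (12), (13) and Lemma 3.3,

$$\bar v\succeq\sqrt\chi\,e,\qquad\|\bar d_x\|_F,\ \|\bar d_s\|_F\le\chi^{-1/2},\qquad\|\bar d_x\circ\bar d_s\|_1\le\tfrac32.\tag{19}$$

Let $(x,s)$ be the image of $(x^{(1)},s^{(1)})$, and put $\eta:=12\tau/\chi=0.0012\chi$. Since $\bar w_i^{\pm1}\le2/\sqrt\chi$ and $\nu>1/2$, both $x$ and $s$ lie within distance $8\sqrt2\,\tau/\sqrt\chi\le\eta\sqrt\chi$ of $\bar v$. Consequently,

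$$(1-\eta)\bar v\preceq x,\,s\preceq(1+\eta)\bar v.\tag{20}$$

In particular, the first step is strictly feasible. Integrating the derivative of the inverse along the segment from $\bar v$ to $s$ gives

$$\|s^{-1}-\bar v^{-1}\|_F\le\frac{\eta}{(1-\eta)^2\sqrt\chi}\le\frac{1.01\,\eta}{\sqrt\chi}.$$

Let $w$, $W$, $d_x$ and $d_s$ belong to $(x,s)$. If $c'$ is an idempotent in a Jordan frame of $w$, with eigenvalue $\lambda$, then $\langle c',x\rangle=\lambda^2\langle c',s\rangle$. By (20), $\lambda^{\pm2}\le(1+\eta)/(1-\eta)$. Thus $W^{\pm1}-I$ has operator norm at most $1.01\eta$.

From (6), we obtain

$$(d_x-W^{-1}\bar d_x)+(d_s-W\bar d_s)=W^{-1}\big[(s^{-1}-\bar v^{-1})-(x-\bar v)\big]+(W^{-1}-W)\bar d_s.$$

The right side has norm at most $4.1\eta/\sqrt\chi$. The two terms on the left lie in the orthogonal subspaces $W^{-1}\mathcal L$ and $W\mathcal L^\perp$, so each obeys the same bound. It follows that

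$$\|d_x-\bar d_x\|_F,\ \|d_s-\bar d_s\|_F\le6\eta/\sqrt\chi.$$

By (19) and Lemma 2.1(i),

$$\|d_x\circ d_s\|_1\le\frac32+\frac{12\eta+36\eta^2}\chi<1.52.$$

Lemma 3.1 with $\rho=0.76$ shows that the second step is strictly feasible, with squared proximity below $0.69<1/\sqrt2$. □

This determines the range of updates for which the algorithm can be guaranteed to work.

**Theorem 3.3** *Let $\mathcal K$ be a symmetric cone of rank $r\ge2$.*

(i) *Let $0<\theta<2/(1+\sqrt r)$ and $\tau=10^{-4}\big(1-r\theta^2/(2-\theta)^2\big)^2$. On every SO problem over $\mathcal K$, the algorithm of Sect. 3.2 keeps its iterates strictly feasible. It returns a pair with $\langle x,s\rangle\le\varepsilon$ after at most*

$$\Big\lceil\frac1\theta\log\frac{r\mu^0}\varepsilon\Big\rceil$$

*barrier updates, each followed by at most $4+\lceil\log_2\log_2(1/\tau)\rceil$ full NT-steps.*

(ii) *Let $2/(1+\sqrt r)\le\theta<1$. There are an SO problem over $\mathcal K$ and a central starting point for which the algorithm loses strict feasibility, whatever the value of $\tau$.*

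*Proof* For $\mu^+=(1-\theta)\mu$, we have $t=\theta\sqrt r/(2-\theta)$. Thus $t<1$ if and only if $\theta<2/(1+\sqrt r)$, and (ii) follows from Theorem 3.1(ii).

In (i), every update starts from a pair with proximity at most $\tau$. By Theorem 3.2 and (1), the subsequent steps are strictly feasible, and after $k\ge2$ of them the proximity is at most $2^{-2^{k-4}}$. This gives the bound on the inner loop. The duality gap after a full step is $r\mu$, and $(1-\theta)^j\le\exp(-j\theta)$. This gives the bound on the number of updates. □

For example, if $\theta=0.99\,\theta^*$, then $t\le0.99$ and $\tau>2^{-32}$. Nine steps per update then suffice for every rank.

### 3.5 Limits of the Result

We now show that the starting condition, the repeated centring and the identity $R^2=I$ all matter.

For the first two examples, fix a Jordan frame and let $\mathcal L=\mathbb R\ell$. If $\ell$, $x$ and $s$ are diagonal, then (6) gives the diagonal iterate

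$$x^+=x+\xi\ell,\qquad s_i^+=\frac{\mu-\xi\ell_is_i}{x_i},\qquad\xi=\frac{\sum_i\ell_i(\mu/x_i-s_i)}{\sum_i\ell_i^2s_i/x_i}.\tag{21}$$

In terms of proximity, Theorem 3.1 covers all central starting points with $\delta(x,s;\mu^+)<\sqrt{r/(r-1)}$. For general starting points, even the radius $1$ is too large.

**Proposition 3.1** *Over every symmetric cone of rank $r\ge2$, there are an SO problem and a strictly feasible pair with $\delta(x,s;1)<1$ for which the second full NT-step with target $1$ leaves the cone.*

*Proof* Take $\ell=3c_1-2c_2$ and $x=s=\frac9{10}c_1+\frac{12}5c_2+\sum_{i\ge3}c_i$. Then

$$4\delta^2=\Big(\frac{19}{90}\Big)^2+\Big(\frac{119}{60}\Big)^2=\frac{128893}{32400}<4.$$

Only the first two coordinates change. In the first step, (21) gives $\xi=23/65$ and

$$(x_1^{(1)},x_2^{(1)})=\Big(\frac{51}{26},\frac{22}{13}\Big),\qquad(s_1^{(1)},s_2^{(1)})=\Big(\frac{29}{585},\frac{877}{780}\Big).$$

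In the second step, the numerator and denominator of $\xi$ are $4577/1870$ and $5395/1870$. Hence

$$x_2^{(2)}=\frac{22}{13}-\frac{9154}{5395}=-\frac{24}{5395}<0.\qquad\square$$

The algorithm of [8], which takes a single step per update, cannot reach $\theta^*$ when $r$ is large.

**Proposition 3.2** *Let $\theta=15/(8\sqrt r)$. Over every symmetric cone of sufficiently large rank $r$, there is an SO problem on which the method with one full NT-step per update, started on the central path, leaves the cone after the second update.*

*Proof* Take $x=s=e$, $\mu^0=1$ and $\ell=c_1-\frac12c_2-r^{-1/2}\sum_{i\ge3}c_i$. All limits are for $r\to\infty$.

The step with target $1-\theta$ has $\xi\to5/6$ and leads to $x=e+\xi\ell$ and $s=(1-\theta)e-\xi\ell$. Thus $(x_1,s_1)\to(\frac{11}6,\frac16)$ and $(x_2,s_2)\to(\frac7{12},\frac{17}{12})$. For $i\ge3$, we have $x_i,s_i\to1$ and $(1-\theta)^2/x_i-s_i=-\theta+O(1/r)$.

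By (21), the next step, with target $(1-\theta)^2$, has

$$\xi\to\frac{15/8+25/66-25/168}{1+1/11+17/28}>\frac65.$$

The limit of $x_2^+$ is therefore less than $\frac7{12}-\frac35<0$. □

Finally, consider the skew-symmetric complementarity problem

$$s=Mx+q,\qquad x,s\in\mathcal K,\qquad x\circ s=0,\tag{22}$$

where $M^{\mathrm T}=-M$ and a strictly feasible pair exists. Centres, $\delta$ and NT-steps are defined as before, with the first two conditions in (6) replaced by $\Delta s=M\Delta x$. We still have $\langle\Delta x,\Delta s\rangle=0$, so Lemma 3.1 and estimate (1) hold for every cone. The two-step result behaves differently.

**Theorem 3.4** *Let $r\ge2$. The conclusion of Theorem 3.1(i) holds for all problems (22) over $\mathcal K$ and all $\mu\ne\mu^+$ satisfying (2) if and only if $\dim\mathcal V=r$, that is, if and only if $\mathcal K$ is a nonnegative orthant. For every other cone and every $t<1$ sufficiently close to $1$, there is a problem (22) for which the second step leaves the cone.*

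*Proof* A rescaling replaces $M$ by the skew-symmetric operator $P(a)^{-1}MP(a)^{-1}$, so we may assume (11). The condition $\Delta s=M\Delta x$ is (7) with $R=(I-M)(I+M)^{-1}$. The operators of this form are exactly the orthogonal operators without the eigenvalue $-1$.

In Sect. 3.3, the identity $R^2=I$ was used only to prove Lemma 3.2(iii). If $\dim\mathcal V=r$, then $z=0$ and that statement is trivial. The proof of Theorem 3.1(i) then applies unchanged.

Now let $\dim\mathcal V>r$, and number a Jordan frame so that $\mathcal V_{12}\ne\{0\}$. Put $u:=tc_1$ and $f:=\frac12(u^2-\gamma^2e)$. Then $\operatorname{tr}f=0$ and $\|f\|_F=\frac12t^2\sqrt{1-1/r}$. The scaling point of $(e+u,e-u)$ has $w_1=\sqrt{(1+t)/(1-t)}$ and $w_i=1$ for $i\ge2$.

Choose $z\in\mathcal V_{12}$ with $\|z\|_F=\|f\|_F$, and set

$$\Delta x:=f+\sqrt{w_1}\,z,\qquad\Delta s:=f-z/\sqrt{w_1}.$$

This pair satisfies the last equation in (6) at $(e+u,e-u)$ with target $\nu$. Indeed, the off-diagonal terms cancel, and the $i$th diagonal entry of each side is $2f_i/(1-u_i)$.

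Let $\alpha:=\frac12(\Delta x+\Delta s)$ and $\beta:=\frac12(\Delta x-\Delta s)$. Since $\langle\Delta x,\Delta s\rangle=0$, $\operatorname{tr}\alpha=0$ and $\beta\in\mathcal V_{12}$, we have

$$\|\alpha\|_F=\|\beta\|_F,\qquad\|\gamma e\|_F=\|u\|_F,\qquad\langle\alpha,\gamma e\rangle=\langle\beta,u\rangle=0.$$

Hence some orthogonal operator $R$ satisfies $R(\gamma e)=u$ and $R\alpha=\beta$. As $\dim\mathcal V\ge3$, we may choose it with determinant $1$.

With (7) for this $R$, the first two steps lead to $x^{(2)}=e+u+f+\sqrt{w_1}\,z$. This element has trace $r+t$, while its norm tends to infinity as $t\uparrow1$. Every $x\in\mathcal K$ satisfies $\|x\|_F\le\operatorname{tr}x$. Thus $x^{(2)}\notin\mathcal K$ for all $t$ close enough to $1$.

Fix such a $t$. For every orthogonal $R$, the first iterate (12) is interior. The linear system for the next direction is nonsingular, since a homogeneous solution satisfies $\langle\Delta s,P(w)\Delta s\rangle=0$. Therefore $x^{(2)}$ depends continuously on $R$.

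The orthogonal operators without the eigenvalue $-1$ are dense among those of determinant $1$. Since $\mathcal K$ is closed, we may perturb $R$ so that it comes from a skew-symmetric $M$ and still $x^{(2)}\notin\mathcal K$. Taking $q:=(1-\gamma)(e-Me)$ gives the required problem. □

## 4 Conclusions

For every symmetric cone of rank $r\ge2$, full NT-steps started at a centre recover the central path on all SO problems exactly when $\theta<2/(1+\sqrt r)$. Thus any update for which the first step is strictly feasible on all problems is also safe for all later steps. The proof combines the trace-norm estimate of [8] with the orthogonality relations between consecutive directions. Outside LO it also needs the identity $R^2=I$, and Theorem 3.4 shows that the result is false without it.

Two exact values remain open. The first is the largest radius in $\delta$ from which full NT-steps always converge. By (1) and Proposition 3.1, it lies between $0.883$ and $0.998$. The second is the largest update that is safe with one step per update, which by Proposition 3.2 is below $\theta^*$ for large $r$. We also do not know whether a number of steps per update independent of $\theta$ and $r$ suffices on the whole range $\theta<\theta^*$.

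## References

1. Nesterov, Y.E., Todd, M.J.: Self-scaled barriers and interior-point methods for convex programming. Math. Oper. Res. **22**(1), 1–42 (1997)
2. Nesterov, Y.E., Todd, M.J.: Primal-dual interior-point methods for self-scaled cones. SIAM J. Optim. **8**(2), 324–364 (1998)
3. Faybusovich, L.: Euclidean Jordan algebras and interior-point algorithms. Positivity **1**, 331–357 (1997)
4. Schmieta, S.H., Alizadeh, F.: Extension of primal-dual interior-point algorithms to symmetric cones. Math. Program. **96**(3), 409–438 (2003)
5. Roos, C., Terlaky, T., Vial, J.-Ph.: Theory and Algorithms for Linear Optimization. An Interior-Point Approach. Wiley, Chichester (1997); 2nd edn., Springer, New York (2005)
6. de Klerk, E.: Aspects of Semidefinite Programming: Interior Point Algorithms and Selected Applications. Kluwer, Dordrecht (2002)
7. Gu, G., Zangiabadi, M., Roos, C.: Full Nesterov–Todd step infeasible interior-point method for symmetric optimization. Eur. J. Oper. Res. **214**(3), 473–484 (2011)
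8. Wang, G.Q., Kong, L.C., Tao, J.Y., Lesaja, G.: Improved complexity analysis of full Nesterov–Todd step feasible interior-point method for symmetric optimization. J. Optim. Theory Appl. **166**(2), 588–604 (2015)
9. Hildebrand, R.: Optimal step length for the Newton method near the minimum of a self-concordant function. arXiv:2003.08650 (2020)
10. Rubbens, A., Bousselmi, N., Hendrickx, J.M., Glineur, F.: Performance estimation of second-order optimization methods on classes of univariate functions. arXiv:2506.22764 (2025)
11. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
12. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
13. Gowda, M.S.: A Hölder type inequality and an interpolation theorem in Euclidean Jordan algebras. J. Math. Anal. Appl. **474**, 248–263 (2019)
14. Gowda, M.S.: Positive and doubly stochastic maps, and majorization in Euclidean Jordan algebras. Linear Algebra Appl. **528**, 40–61 (2017)
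15. Roos, C.: A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. SIAM J. Optim. **16**(4), 1110–1136 (2006)
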